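# Approximating the dynamic system optimum without demand forecasts via sequential convex optimization for single origin-destination horizontal queuing networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article asks how much a traffic controller loses by not knowing the future demand. The network has one origin, one destination and an arbitrary topology, and it is initially empty. Its roads follow a Godunov discretization of the Lighthill-Williams-Richards equation with arbitrary concave, time-invariant flux functions. The controller can meter the origin, route vehicles and slow them down. We construct a controller that sees only the past and present demand, and whose total travel time is at most 125 times that of the best controller with perfect foresight, for every demand and every horizon. No spare capacity is assumed, and the constant does not depend on the network, the flux functions or the mesh. Each time step requires at most three static convex programs. On series-parallel networks the factor is 4, and no vehicle is held after it leaves the origin. No factor below $e/(e-1)$ holds for all networks, and with two origins there may be no finite factor at all.

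## 1 INTRODUCTION

The *system optimum* (SO) of dynamic traffic assignment is the evolution of a network that minimizes the total travel time. Merchant and Nemhauser (*1*) formulated it with exit functions, and Carey (*2*) made the problem convex by allowing vehicles to be held. The same idea applies to the *Cell Transmission Model* (CTM) (*3, 4*), where the solution can be realized by metering, routing and variable speed limits (*5*). These formulations take the entire future demand as an input, which an operator does not have.

Lespiau, Samaranayake and Bayen (*6*) compare *reactive* assignment, which has no knowledge of the future, with *predictive* assignment, which has perfect knowledge. They treat the *user equilibrium* (UE) on independent parallel paths, with trapezoidal fundamental diagrams and cells that are crossed in exactly one step. In that setting the equilibrium needs no forecast and reduces to a sequence of static convex problems. They note that few networks share this structure. We ask the same two questions about the SO, without their restrictions on the topology, the diagram and the mesh. Is a forecast needed, and are static problems enough?

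Unknown demand is usually handled by rolling horizons (*7*), chance constraints (*8*) or robust optimization (*9*). These methods require a forecast, a distribution or an uncertainty set. Max pressure control (*10*) requires none, but its guarantee concerns stability. Non-predictive ramp metering on a single freeway is optimal under certain sufficient conditions (*11*). When the demand is known and present from the start, repeating one static flow is optimal (*12*) or nearly optimal (*13*) for the time needed to clear it.

The closest guarantees come from online scheduling. For parallel roads with fixed travel times, our problem is a form of speed scaling, where Bansal, Chan and Pruhs (*14*) obtain the factor 2. We use their rule and their potential function. Chen, Im and Petety (*15*) treat much more general resource constraints, including static network flows. Their model has no vehicles in transit, and their algorithm runs $1+\varepsilon$ times faster than the optimum to which it is compared. To our knowledge, no constant factor was known for general CTM networks when both controllers have the same capacities.

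The contribution of this article is such a factor for all networks with one origin and one destination. Three difficulties have to be overcome:

- Optimal static flows for different volumes may use incompatible routes, as in the Braess network.
- A cell with a strictly concave diagram never empties completely, so the controller cannot wait for an old routing to clear.
- A backlog created while changing routes is never recovered if the demand then stays at capacity.

We show how to pass from one static flow to another while losing only a number of departures comparable to the number of vehicles that these flows keep on the road.

Section 2 presents the model. Section 3 states and proves the results. Section 4 gives the algorithm and an example in which both the UE and re-optimization with a zero forecast are arbitrarily inefficient.

## 2 PRELIMINARIES

### Notations

Time is measured in steps and traffic in numbers of agents, which are real numbers. We write $y_+=\max(y,0)$.

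| Constants and sets | |
|---|---|
| $\mathscr A$ | Finite set of cells, which are the arcs of a directed graph |
| $i^-,\ i^+$ | Upstream and downstream nodes of cell $i$ |
| $o,\ d$ | Origin and destination |
| $F_i,\ x_i^c$ | Capacity and critical content of cell $i$ |
| $\delta_i,\ \sigma_i$ | Demand and supply functions of cell $i$ |
| $D(k)\ge 0$ | Agents appearing at the origin in step $k=0,1,\dots$ |

| Variables | |
|---|---|
| $x_i(k)$ | Content of cell $i$ at the start of step $k$ |
| $B(k)$ | Content of the unlimited origin buffer at the start of step $k$ |
| $f_i^{\rm in}(k),\ f_i^{\rm out}(k)$ | Inflow and outflow of cell $i$ in step $k$ |

The destination is reachable from the origin. No cell enters $o$ or leaves $d$.

### Dynamics model

**Assumption 2.1** *The function $\delta_i$ is concave and nondecreasing, satisfies $0\le\delta_i(x)\le x$, and first reaches its maximum $F_i>0$ at $x_i^c$. The function $\sigma_i$ takes values in $[0,F_i]$ and equals $F_i$ on $[0,x_i^c]$.*

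This holds for the Godunov discretization of any concave fundamental diagram under the Courant-Friedrichs-Lewy condition. The shape of the congested branch plays no role.

**Definition 2.1 (Evolution)** *An evolution starts from $x(0)=0$ and $B(0)=0$, and satisfies*

$$0\le f_i^{\rm out}(k)\le\delta_i(x_i(k)),\qquad 0\le f_i^{\rm in}(k)\le\sigma_i(x_i(k)),\tag{1}$$

$$x_i(k+1)=x_i(k)+f_i^{\rm in}(k)-f_i^{\rm out}(k),\tag{2}$$

$$\sum_{i^+=j}f_i^{\rm out}(k)=\sum_{i^-=j}f_i^{\rm in}(k)\quad\text{for each node } j\ne o,d,\tag{3}$$

$$B(k+1)=B(k)+D(k)-\sum_{i^-=o}f_i^{\rm in}(k)\ \ge 0.\tag{4}$$

*It has no holding if $f_i^{\rm out}(k)=\delta_i(x_i(k))$ for all $i$ and $k$.*

These are the usual constraints of the SO problem (*2, 4, 5*).

### Definition of the travel time

**Definition 2.2 (Total travel time)** *Let $X(k)=\sum_i x_i(k)$ and $n(k)=B(k)+X(k)$. The total travel time up to horizon $T$, including the wait at the origin, is $J_T=\sum_{k=1}^T n(k)$.*

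Let $c_i:[0,F_i]\to[0,x_i^c]$ be the inverse of $\delta_i$. It is continuous, convex and increasing, with $c_i(0)=0$ and $c_i(f)\ge f$. A *static flow* is a vector $f$ with $0\le f_i\le F_i$ that is conserved at all nodes other than $o$ and $d$. Its value $|f|$ is the flow leaving $o$.

**Definition 2.3 (Static cost)** *Let $\bar u$ be the largest value of a static flow. For $0\le u\le\bar u$, let*

$$P(u)=\min\Big\{\sum_i c_i(f_i)\ :\ f\text{ is a static flow},\ |f|=u\Big\}.\tag{5}$$

This is the static SO problem. The function $P$ is continuous, convex and increasing, with $P(0)=0$ and $P(u)\ge u$. Let $\bar P=P(\bar u)$. We denote by $s$ the inverse of $P$, extended by $s(h)=\bar u$ for $h\ge\bar P$.

### Problem definition

We compare two information models.

1. A *predictive* controller knows the whole demand and the horizon. Its cost $J_T^*$ is the infimum of $J_T$ over all evolutions.
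2. A *reactive* policy produces an evolution whose flows in step $k$ depend only on the network and on $D(0),\dots,D(k)$.

A reactive policy *has factor $C$* if $J_T\le C J_T^*$ for every demand sequence and every $T$.

**PROBLEM STATEMENT:** Find a reactive policy whose factor does not depend on the network.

## 3 FLOW OPTIMIZATION WITHOUT FORECASTS

### Main results

**Theorem 3.1** *Under Assumption 2.1, every network with one origin and one destination has a reactive policy with factor 125.*

A network is *series-parallel* if it can be built from single cells by series and parallel compositions.

**Theorem 3.2** *Under Assumption 2.1, every series-parallel network has a reactive policy with factor 4 and no holding.*

Both proofs compare the network with a single queue that pays the static cost of its output. For $K\ge1$, define

$$S_T=\min\sum_{k<T}\Big(\frac{q^*(k)}K+P(w^*(k))\Big),\tag{6}$$

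where the minimum is over the sequences satisfying $q^*(-1)=0$ and

$$q^*(k)\ge q^*(k-1)+D(k)-w^*(k),\qquad q^*(k)\ge0,\qquad 0\le w^*(k)\le\bar u.\tag{7}$$

We first show that a predictive controller cannot do much better than $S_T$. We then construct reactive policies that come within a constant factor of $S_T$.

### A static lower bound

**Lemma 3.1** $S_T\le(1+1/K)\,J_T^*$.

*Proof:*

**a) Duality in time.** Let $M(\pi)=\max_u(\pi u-P(u))$. Problem (6) is convex, and the first constraints in (7) can be satisfied strictly. By Lagrange duality there are $\pi_0,\dots,\pi_{T-1}\ge0$ such that, with $\pi_T=0$,

$$\pi_{k+1}\ge\pi_k-\frac1K,\qquad S_T=\sum_{k<T}\big(\pi_kD(k)-M(\pi_k)\big).\tag{8}$$

**b) Node potentials.** Let $c_i^*(y)=\max_{0\le f\le F_i}(fy-c_i(f))$. This function is convex, nondecreasing, and zero for $y\le0$. For a vector $r$ indexed by the nodes, let $R(r)=\sum_i c_i^*(r_{i^-}-r_{i^+})$. Dualizing flow conservation and applying the minimax theorem gives

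$$M(\pi)=\min\{R(r): r_o=\pi,\ r_d=0\}.\tag{9}$$

Truncating $r$ to $[0,\pi]$ does not increase $R$, so the minimum is attained in this range. The function $R$ is unchanged when a constant is added to $r$. It also satisfies

$$R(\max(r,r'))+R(\min(r,r'))\le R(r)+R(r').\tag{10}$$

Indeed, for each cell, the two differences on the left lie between those on the right and have the same sum.

We choose minimizers $r^k$ of (9) for $\pi_k$, with values in $[0,\pi_k]$, such that

$$r^{k+1}\ge r^k-1/K.\tag{11}$$

Given $r^k$, take a minimizer $r'$ for $\pi_{k+1}$ with values in $[0,\pi_{k+1}]$, and let $r^{k+1}=\max(r',r^k-1/K)$. By (8), this vector has the required range and the required values at $o$ and $d$. The vector $\min(r',r^k-1/K)+1/K$ is feasible in (9) for $\pi_k$. Hence (10) gives $R(r^{k+1})\le R(r')$, so $r^{k+1}$ is a minimizer. Note that $r^T=0$.

**c) Summation along an evolution.** Fix any evolution, and let $\Phi(r,k)=r_oB(k)+\sum_i r_{i^-}x_i(k)$. Equations (2) to (4) give

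$$\Phi(r^k,k+1)-\Phi(r^k,k)=\pi_kD(k)-\sum_i f_i^{\rm out}(k)\,(r^k_{i^-}-r^k_{i^+}).$$

By (1), $c_i(f_i^{\rm out}(k))\le x_i(k)$. The last sum is therefore at most $M(\pi_k)+n(k)$. Using (11), we obtain

$$\pi_kD(k)-M(\pi_k)\le\Phi(r^{k+1},k+1)-\Phi(r^k,k)+n(k)+\frac{n(k+1)}K.$$

Sum over $k<T$. Since $\Phi(r^0,0)=\Phi(r^T,T)=0$ and $n(0)=0$, equation (8) gives $S_T\le(1+1/K)J_T$. ∎

### Metering the origin

A *gate* with input $I(k)\ge 0$ is a queue whose content $q(k)$ and output $w(k)$ are defined by $q(-1)=0$ and

$$q(k)+w(k)=q(k-1)+I(k),\qquad w(k)=s\big(q(k)/K\big).\tag{12}$$

The solution is unique because $q+s(q/K)$ increases continuously from $0$ to infinity. It satisfies $P(w(k))\le q(k)/K$. This is a discrete form of the rule of (*14*), and the next lemma follows the potential argument of that paper.

For $0<h<\bar P$, let $\lambda(h)$ be the right derivative of $P$ at $s(h)$, and let $\Psi(h)=\int_0^h\lambda(y)\,dy$. Set $\Psi(h)=0$ for $h\le0$. The function $\Psi$ is convex, nonnegative and nondecreasing.

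**Lemma 3.2** *Let $(q^*,w^*)$ satisfy (7) with $I$ in place of $D$, and let $h(k)=(q(k)-q^*(k))/K$. Then $h(k)<\bar P$ and*

$$h(k)+K\big[\Psi(h(k))-\Psi(h(k-1))\big]\le P(w^*(k)).\tag{13}$$

*Proof:* If $h(k)>0$, then $w(k)\ge s(h(k))$, and so

$$K\big(h(k)-h(k-1)\big)\le w^*(k)-s(h(k)).$$

In particular, $h(k)\ge\bar P$ would imply $h(k-1)\ge\bar P$. Since $h(-1)=0$, we always have $h(k)<\bar P$.

For $h(k)>0$, the convexity of $\Psi$ and of $P$ gives

$$K\big[\Psi(h(k))-\Psi(h(k-1))\big]\le\lambda(h(k))\big[w^*(k)-s(h(k))\big]\le P(w^*(k))-h(k).$$

For $h(k)\le0$, the left side of (13) is nonpositive. ∎

The policy of Theorem 3.1 passes the demand through two gates. These are accounting devices: the agents in them are physically in the origin buffer.

The first gate has input $D$, content $q$ and output $w$. Let $E=\sum_{k<T}P(w(k))$. Summing (13) for a minimizer of (6) gives

$$E\le\frac1K\sum_{k<T}q(k)\le S_T.\tag{14}$$

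The second gate has input $w$, content $z$ and output $v$. Let $H(k)=z(k)/K$. We apply Lemma 3.2 with $q^*=0$ and $w^*=w$. It shows that $H(k)=P(v(k))<\bar P$, and that

$$\sum_{k<T}H(k)\le E,\qquad \sum_{k<T}\big[\Psi(H(k))-\Psi(H(k-1))\big]_+\le\frac EK.\tag{15}$$

The second bound in (15) is the reason for using a second gate. It will pay for all changes of routing.

### Running several static flows at once

A *level* is an integer $m\le0$. Define

$$P_m=2^m\bar P,\qquad s_m=s(P_m),\qquad \mu_m=\frac{P_m}{s_m-s_{m-2}}.$$

We have $\mu_m\ge1$. Moreover, $\mu_m$ is $4/3$ times the slope of the chord of $P$ between $s_{m-2}$ and $s_m$, so it is nondecreasing in $m$.

Fix a minimizer $f^m$ of (5) for $u=s_m$. It has no cycles, so it decomposes into paths $p$ from $o$ to $d$ with flows $f_p>0$. At level $m$, a used cell has the *time* $t_i=c_i(f_i^m)/f_i^m\ge1$, and a path has the time $\tau_p=\sum_{i\in p}t_i$. Thus

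$$\sum_p f_p=s_m,\qquad\sum_p f_p\tau_p=P_m.\tag{16}$$

Removing a small flow $\eta$ from $p$ lowers the cost by at least $\eta\tau_p$, by the convexity of the $c_i$. Hence $\tau_p$ is at most the left derivative of $P$ at $s_m$. It follows that, for levels $j<m$ and any path $p$ of level $j$,

$$\max(\mu_j,\tau_p)\,(s_m-s_j)\le\tfrac43(P_m-P_j).\tag{17}$$

We now divide the network among finitely many copies $\alpha$ of these flows. Copy $\alpha$ has a level $m_\alpha$ and a *share* $\theta_\alpha(k)\ge0$, with $\sum_\alpha\theta_\alpha(k)\le1$. Each path $p$ of each copy is called a *lane*. A lane has a *weight* $\varphi(k)$ and a *closing rate* $\gamma(k)$, which must satisfy

$$0\le\varphi(k)\le\theta_\alpha(k)f_p,\qquad 0\le\gamma(k)\le1/\tau_p,\qquad \varphi(k+1)\ge(1-\gamma(k))\varphi(k).\tag{18}$$

The *allowance* of the lane is $\varphi(k)(1-\gamma(k)\tau_p)$. Let $a(k)$ be the total allowance of all lanes.

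**Lemma 3.3** *If (18) holds, the agents can be moved so that the origin may release any available amount up to $a(k)$ in each step $k$, constraints (1) to (3) hold, and*

$$X(k+1)\le\sum_\alpha\theta_\alpha(k)P_{m_\alpha}.\tag{19}$$

*The moves in step $k$ use only the current contents, weights and closing rates.*

*Proof:* Divide the release among the lanes within their allowances. Consider one lane in step $k$, and number its cells $1,\dots,\ell$. Let $y_j$ be its content in cell $j$, and set

$$\kappa_j=\varphi\Big(1-\gamma\sum_{j'>j}t_{j'}\Big)\in[0,\varphi],\qquad 0\le j\le\ell.$$

The allowance is $\kappa_0$. We move $\min(y_j/t_j,\kappa_j)$ agents out of cell $j$ along the lane.

We prove by induction on $k$ that $y_j\le\varphi t_j$. Since $t_j\ge1$, the quantity $y_j-\min(y_j/t_j,\kappa_j)$ is nonnegative and nondecreasing in $y_j$. The inflow to cell $j$ is at most $\kappa_{j-1}$. The new content is therefore at most

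$$\varphi t_j-\kappa_j+\kappa_{j-1}=(1-\gamma)\varphi t_j.$$

By (18) this completes the induction, and by (16) it gives (19).

It remains to check (1). The lanes of copy $\alpha$ have a total content $\beta_\alpha c_i(f_i^{m_\alpha})$ in cell $i$, for some $0\le\beta_\alpha\le\theta_\alpha(k)$. Their outflow is at most $\beta_\alpha f_i^{m_\alpha}$. As $\delta_i$ is concave, $\delta_i(0)=0$ and $\sum_\alpha\beta_\alpha\le1$,

$$\sum_\alpha\beta_\alpha f_i^{m_\alpha}\le\delta_i\Big(\sum_\alpha\beta_\alpha c_i(f_i^{m_\alpha})\Big)=\delta_i(x_i(k)).\tag{20}$$

We also have $x_i(k)\le x_i^c$, so the supply is $F_i$. The inflow is at most $\sum_\alpha\theta_\alpha(k)f_i^{m_\alpha}\le F_i$. ∎

Lanes serve only to compute the aggregate flows. All agents have the same destination and are interchangeable, so no physical separation or overtaking is required.

### Switching between static flows

Suppose that the steps are divided into consecutive *phases*, each with a level. Let $m(k)$ be the level in step $k$. We only need to know, in step $k$, whether a new phase begins and at which level. Each phase has its own copy of the static flow of its level, which is operated as follows.

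- **Current phase.** Its share is one minus the shares of all past phases. In its $A$-th step, the lanes with $\tau_p\le A$ are open. Their closing rate is zero.
- **Past phase of level $j$.** Let $\Lambda$ be the maximum of $\mu_j$ and the times of the lanes opened during the phase. All lanes with $\tau_p\le\Lambda$ are now open, with closing rate $1/\Lambda$. In the first step after the phase, its share is unchanged. In every later step, the share is multiplied by $1-1/\Lambda$.

An open lane has weight $\theta_\alpha(k)f_p$. Every other lane has zero weight and zero closing rate. The share of the current phase is nonnegative and does not decrease during the phase, so (18) holds.

A long path is thus opened only after the phase has lasted long enough to pay for closing it. We call $\varepsilon(k)=(s_{m(k)}-a(k))_+$ the *shortfall* in step $k$.

**Lemma 3.4** *The total shortfall during a phase of level $m$ is at most $3P_m$, whatever its duration and whatever the earlier phases were. Moreover,*

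$$\sum_{k<T}X(k+1)\le2\sum_{k<T}P_{m(k)}+\sum_\alpha P_{m_\alpha}\mu_{m_\alpha},\tag{21}$$

*where the last sum is over the phases that begin before $T$.*

*Proof:* The shares sum to one. The shortfall is therefore at most the sum, over the copies, of the positive part of $\theta_\alpha(k)s_m$ minus the allowance of the copy.

In the current copy, lane $p$ stays closed for fewer than $\tau_p$ steps. By (16), this copy contributes at most $P_m$ over the phase.

Consider a past copy of level $j$, with share $\theta$ in the first step of the current phase. Its allowance per unit of share is

$$\sum_p f_p(1-\tau_p/\Lambda)_+\ \ge\ s_j-P_j/\Lambda.$$

Its shares from that step on sum to $\theta\Lambda$. Its total contribution is thus at most

$$\theta\,\big(\Lambda(s_m-s_j)+P_j\big)_+.$$

There are three cases.

- If $j<m$, this is at most $\frac43\theta P_m$ by (17).
- If $j\in\{m,m+1\}$, it is at most $\theta P_j\le2\theta P_m$.
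- If $j\ge m+2$, it is zero, because $\Lambda(s_j-s_m)\ge\mu_j(s_j-s_{j-2})=P_j$.

Together the past copies contribute at most $2P_m$, which proves the first claim.

For (21), we sum (19). The current copies contribute at most $\sum_{k<T}P_{m(k)}$. A phase of level $j$ and duration $A$ contributes at most $P_j\Lambda\le P_j(A+\mu_j)$ after it ends. ∎

### Proof of Theorem 3.1

Nothing happens before the first positive demand, so we may assume $D(0)>0$. Then (12) gives $H(k)>0$ for all $k$.

**a) The policy.** Agents that have passed both gates wait in a *backlog* $b$, which is also part of the origin buffer. In step $k$ we release $\min(a(k),\,b(k-1)+v(k))$ agents into the lanes. Thus $b(-1)=0$,

$$b(k)=\big(b(k-1)+v(k)-a(k)\big)_+,\qquad B(k+1)=q(k)+z(k)+b(k).\tag{22}$$

Call step $k$ *slack* if $H(k)\le P_{m(k)-2}$. A phase begins in step $0$. A new phase begins in step $k>0$ in either of the following cases:

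1. step $k-1$ was slack and $b(k-1)=0$, which we call a *reset*;
2. $H(k)>P_{m(k-1)}$.

A phase that begins in step $k$ takes the level $m$ for which $P_{m-1}<H(k)\le P_m$. The policy is reactive, and it produces an evolution by Lemma 3.3. At all times $H(k)\le P_{m(k)}$, so $v(k)\le s_{m(k)}$.

**b) Cycles.** The resets divide the steps $0,\dots,T-1$ into *cycles*. Each cycle starts with no backlog, and the levels of its phases increase strictly. Let $\hat m$ denote the last level of a cycle, and set

$$Y=\sum_{\text{cycles}}P_{\hat m}\mu_{\hat m}.$$

Since $P_m$ is geometric and $\mu_m$ is nondecreasing, the last sum in (21) is at most $2Y$.

For this part of the proof only, replace $H(T)$ by $0$. The last phase of a cycle begins with $H>P_{\hat m-1}$. If the cycle is followed by a reset, it ends with $H\le P_{\hat m-2}$. The final cycle is followed by $H(T)=0$. The cycles therefore give disjoint time intervals, on each of which $\Psi(H)$ falls by at least $\Psi(P_{\hat m-1})-\Psi(P_{\hat m-2})$.

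Since $s'=1/\lambda$ almost everywhere, the Cauchy-Schwarz inequality gives

$$\Psi(P_{m-1})-\Psi(P_{m-2})\ \ge\ \frac{(P_{m-1}-P_{m-2})^2}{s_{m-1}-s_{m-2}}\ \ge\ \frac{P_m\mu_m}{16}.$$

The sequence $\Psi(H(k))$, for $-1\le k\le T$, starts and ends at zero. Its total decrease equals its total increase, so (15) yields

$$Y\le16E/K.\tag{23}$$

**c) The backlog.** From $v(k)\le s_{m(k)}$ and (22), we have

$$b(k)\le b(k-1)+\varepsilon(k).\tag{24}$$

By Lemma 3.4, the shortfall from the start of a cycle through step $k$ is at most $3\sum_{j\le m(k)}P_j=6P_{m(k)}$. Hence

$$b(k)\le6P_{m(k)}.\tag{25}$$

**d) The levels.** In a step that is not slack, $P_{m(k)}<4H(k)$. In a slack step, $v(k)\le s_{m(k)-2}$. If also $b(k)>0$, then (24) improves to

$$b(k)\le b(k-1)+\varepsilon(k)-P_{m(k)}/\mu_{\hat m}.$$

Sum these inequalities over a cycle, using (24) for the other steps. The total shortfall is at most $6P_{\hat m}$. So the sum of $P_{m(k)}$ over the slack steps with $b(k)>0$ is at most $6P_{\hat m}\mu_{\hat m}$.

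A slack step with $b(k)=0$ ends the cycle, and adds $P_{\hat m}\le P_{\hat m}\mu_{\hat m}$. With (15), we conclude that

$$\sum_{k<T}P_{m(k)}\le4E+7Y.\tag{26}$$

**e) The total travel time.** By (14) and (15), each gate contributes at most $KS_T$ to $J_T$. By (21), (25) and (26), the backlog and the cells contribute at most

$$8\sum_{k<T}P_{m(k)}+2Y\le32E+58Y.$$

Using (23) and $E\le S_T$, we obtain

$$J_T\le\Big(2K+32+\frac{928}K\Big)S_T.$$

Take $K=24$. Then $J_T\le120\,S_T$, and Lemma 3.1 gives $J_T\le125\,J_T^*$. ∎

**Corollary 3.1 (The static cost determines the dynamic optimum up to a constant)** *With $K=24$, we have $\frac{24}{25}S_T\le J_T^*\le120\,S_T$. In particular, two networks that satisfy Assumption 2.1 and have the same function $P$ have optimal travel times within a factor 125 of each other, for every demand.*

*Proof:* The bounds were just proved, and $S_T$ depends on the network only through $P$. ∎

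**Corollary 3.2 (Exit function model)** *If the supply constraints are removed from (1) for both controllers, the factor 125 is achieved with origin metering and routing, and no holding.*

*Proof:* Lemma 3.1 does not use the supply constraints. Keep the same releases into each lane, and first give each lane the outflow $\min(y_j/t_j,\kappa_j)$ computed from its actual content. Applying (20) to the contents $\min(y_j,\varphi t_j)$ shows that these outflows total at most $\delta_i(x_i)$. Since $\delta_i(x_i)\le x_i$, we can then advance further agents along their lanes until the total is exactly $\delta_i(x_i)$.

Let $N_j$ be the cumulative outflow of a lane from its cell $j$, and let $N_0$ be its cumulative release. The next value of $N_j$ is at least

$$N_j+\min\big((N_{j-1}-N_j)/t_j,\ \kappa_j\big),$$

with equality for the original policy. This expression is nondecreasing in $N_{j-1}$ and $N_j$. By induction, the cumulative arrivals are at least those of the original policy. ∎

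### Proof of Theorem 3.2

Take $K=1$ and use only the first gate. Its output $w$ is released into the network, and every cell sends $\delta_i(x_i)$.

At a parallel composition of two subnetworks, an inflow $u$ is split as $u_1(u)+u_2(u)$ so as to minimize the sum of the two static costs. We choose $u_1$ and $u_2$ nondecreasing, by filling the two subnetworks in order of increasing marginal cost.

Consider a subnetwork $G$ with static cost $P_G$, whose inflow $u(k)$ never exceeds its static capacity. We prove by induction on its construction that the rule is feasible, and that its outflow $u'$ and content $X_G$ satisfy, for all $T$ and all $y\ge0$,

$$\sum_{k<T}(u'(k)-y)_+\le\sum_{k<T}(u(k)-y)_+,\qquad \sum_{k=1}^TX_G(k)\le\sum_{k<T}P_G(u(k)).\tag{27}$$

It suffices to treat $y$ up to the capacity. The first inequality extends to every continuous, convex, nondecreasing function that vanishes at $0$, since such a function is a nonnegative mixture of the functions $(\,\cdot-y)_+$.

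**a) One cell.** Both $\delta(x)$ and $x-\delta(x)$ are nondecreasing. Hence $u\le F$ keeps $x\le x^c$, which gives feasibility. The same monotonicity gives a discrete entropy inequality, as for other monotone schemes (*16*):

$$(x(k+1)-c(y))_+\le(x(k)-c(y))_+-(u'(k)-y)_++(u(k)-y)_+.$$

It also gives $(x(T)-c(y))_+\ge(u'(T)-y)_+$. Summing, we get

$$\sum_{k\le T}(u'(k)-y)_+\le\sum_{k<T}(u(k)-y)_+.$$

Since $x(k)=c(u'(k))$, both parts of (27) follow.

**b) Series composition.** Apply (27) to the first subnetwork, with $y$ equal to the capacity of $G$. This shows that its outflow is an admissible inflow for the second. The first part of (27) follows by transitivity. The second follows because the static costs add, and because the total static cost of the second subnetwork is no larger on its own inflow than on $u$.

**c) Parallel composition.** Let $u_1'$ and $u_2'$ be the two outflows. Since the splits are nondecreasing,

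$$(u'-y)_+\le\sum_{j=1,2}(u_j'-u_j(y))_+,\qquad \sum_{j=1,2}(u_j(u)-u_j(y))_+=(u-y)_+.$$

This gives the first part of (27). The second follows from the optimality of the split.

Applying (27) to the whole network, then (14) and Lemma 3.1, we obtain $J_T\le\sum_{k<T}q(k)+E\le2S_T\le4J_T^*$. ∎

### Limits of reactive control

The next result adapts two known arguments: the ski rental lower bound (*17*), and an adversary used in switch scheduling (*18*). With two origins, each has its own demand and its own buffer (4).

**Theorem 3.3** *(a) For every $C<e/(e-1)$, there is a network of two parallel roads on which no reactive policy has factor $C$. (b) There is a network with two origins, one destination and five cells on which no reactive policy has a finite factor.*

*Proof:* All cells have $\delta_i(x)=\min(x,F_i)$.

**(a)** Let $N\ge2$ be an integer and let $L=N^2$. Road 1 is one cell of capacity 1. Road 2 consists of $L$ cells of capacity $N$. The demand is $D(0)=N+1$, then $D(k)=1$ for $1\le k<Z$, then zero. The integer $Z\ge1$ is random, with $\Pr(Z>k)=(1-1/L)^k$. A factor that holds for all finite horizons also holds for $T=\infty$, which is the case we consider.

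Fix a reactive policy. Let $\xi(k)$ be the smaller of $N$ and the number of agents sent to road 2 through step $k$. This number is the same for all $Z>k$. The buffer then holds at least $N-\xi(k)$ agents, so

$$J_\infty\ge L\,\xi(Z-1)+\sum_{k<Z}(N-\xi(k)).$$

The expectation of the right side is $\sum_k(1-1/L)^kN=NL$.

A predictive controller can send $N$ agents to road 2 at once, or never use that road. Hence $J^*_\infty\le N\min(Z,L)+Z+N^2$. The expectation of this bound is $NL\big(1-(1-1/L)^L\big)+2L$. The ratio of the two expectations tends to $e/(e-1)$ as $N\to\infty$.

**(b)** The cells are $o_1d$, $o_2d$, $o_1g$, $o_2g$ and $gd$, all of capacity 1. In step 0, $2N$ agents appear at each origin. Let $y_j$ be the number that enter $o_jg$ during the first $N$ steps. By symmetry, assume $y_1\le y_2$.

After these steps, the buffer of $o_1$ and the cells $o_1g$ and $o_2g$ together hold at least

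$$2N+y_2-N-\min(N,2y_2)\ge N/2$$

agents. At most 2 agents per step can leave this part of the network. From now on, let 2 agents per step appear at $o_1$. Then $n(k)\ge N/2$ forever.

A predictive controller reserves the route through $g$ for $o_1$ from the start, and eventually has $n(k)=3$. The factor is therefore at least $N/6$, for every $N$. ∎

## 4 IMPLEMENTATION

### Sequential algorithm

The output of a gate is the value of the static convex program

$$\max\Big\{|f|\ :\ f\text{ is a static flow},\ \ |f|+K\sum_i c_i(f_i)\le q(k-1)+I(k)\Big\}.\tag{28}$$

Each step of Algorithm 1 thus solves at most three convex programs, each with one variable per cell. Every phase creates at most $|\mathscr A|$ lanes, so the remaining work in step $k$ is $O((k+1)|\mathscr A|^2)$ arithmetic operations.

**Algorithm 1** Computes the flows in step $k$, with $K=24$

**Input:** $D(k)$ and the stored gates, backlog and lanes
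**Output:** The flows $f_i^{\rm in}(k)$ and $f_i^{\rm out}(k)$

1. Solve (28) for each of the two gates, to obtain $w(k)$, $v(k)$ and $H(k)$.
2. If $k=0$, or there is a reset, or $H(k)>P_{m(k-1)}$, begin a phase and solve (5) at its level.
3. Update the shares and the weights, and compute the allowance $a(k)$.
4. Release $\min(a(k),\,b(k-1)+v(k))$ agents and update the backlog by (22).
5. Move the contents of the lanes as in Lemma 3.3, and add up their flows in each cell.

### Example

Take the two roads of Theorem 3.3(a), with $D(0)=N+1$ and $D(k)=1$ for all $k\ge1$.

The travel time on road 1 never exceeds $N+1<L$. In the UE nobody takes road 2, and the initial queue remains forever. The same happens if, in every step, one minimizes the remaining travel time under the assumption that no more demand will come. The predictive controller can instead clear the queue through road 2.

For the policy of Theorem 3.2, we have $P(u)=1+L(u-1)$ for $1\le u\le N+1$. By (12), the excess $q(k)-1$ is multiplied by $L/(L+1)$ in each step. In the limit, one agent is in the gate and one is on road 1.

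**TABLE 1: Long-run average number of agents in the system.**

| Assignment | $\lim_{T\to\infty} J_T/T$ |
|---|---|
| Predictive optimum | 1 |
| Reactive policy of Theorem 3.2 | 2 |
| Re-optimization with a zero forecast | $N+1$ |
| User equilibrium | $N+1$ |

## 5 CONCLUSION

On a CTM network with one origin, one destination and concave fundamental diagrams, perfect knowledge of the demand improves the total travel time by at most an absolute constant factor. A controller attains this guarantee by solving only static convex problems, with no spare capacity. The guarantee can fail once there are two origins.

We have not determined the best constant. It lies between $e/(e-1)$ and 125 in general, and between $e/(e-1)$ and 4 on series-parallel networks. On general networks with finite storage, our policy slows vehicles down inside the network. Whether origin metering and routing alone give a constant factor in that case remains open.

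## REFERENCES

[1] Merchant, D. K. and G. L. Nemhauser, A model and an algorithm for the dynamic traffic assignment problems. *Transportation Science*, Vol. 12, No. 3, 1978, pp. 183–199.

[2] Carey, M., Optimal time-varying flows on congested networks. *Operations Research*, Vol. 35, No. 1, 1987, pp. 58–69.

[3] Daganzo, C. F., The cell transmission model, part II: Network traffic. *Transportation Research Part B*, Vol. 29, No. 2, 1995, pp. 79–93.

[4] Ziliaskopoulos, A. K., A linear programming model for the single destination system optimum dynamic traffic assignment problem. *Transportation Science*, Vol. 34, No. 1, 2000, pp. 37–49.

[5] Como, G., E. Lovisari, and K. Savla, Convexity and robustness of dynamic traffic assignment and freeway network control. *Transportation Research Part B*, Vol. 91, 2016, pp. 446–465.

[6] Lespiau, J.-B., S. Samaranayake, and A. M. Bayen, Solving the dynamic user equilibrium problem via sequential convex optimization for parallel horizontal queuing networks. *Transportation Research Board Annual Meeting*, 2015.

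[7] Peeta, S. and H. S. Mahmassani, Multiple user classes real-time traffic assignment for online operations: A rolling horizon solution framework. *Transportation Research Part C*, Vol. 3, No. 2, 1995, pp. 83–98.

[8] Waller, S. T. and A. K. Ziliaskopoulos, A chance-constrained based stochastic dynamic traffic assignment model: Analysis, formulation and solution algorithms. *Transportation Research Part C*, Vol. 14, No. 6, 2006, pp. 418–427.

[9] Ben-Tal, A., B. D. Chung, S. R. Mandala, and T. Yao, Robust optimization for emergency logistics planning: Risk mitigation in humanitarian relief supply chains. *Transportation Research Part B*, Vol. 45, No. 8, 2011, pp. 1177–1189.

[10] Varaiya, P., Max pressure control of a network of signalized intersections. *Transportation Research Part C*, Vol. 36, 2013, pp. 177–195.

[11] Schmitt, M., C. Ramesh, and J. Lygeros, Sufficient optimality conditions for distributed, non-predictive ramp metering in the monotonic cell transmission model. *Transportation Research Part B*, Vol. 105, 2017, pp. 401–422.

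[12] Ford, L. R. and D. R. Fulkerson, Constructing maximal dynamic flows from static flows. *Operations Research*, Vol. 6, No. 3, 1958, pp. 419–433.

[13] Köhler, E. and M. Skutella, Flows over time with load-dependent transit times. *SIAM Journal on Optimization*, Vol. 15, No. 4, 2005, pp. 1185–1202.

[14] Bansal, N., H.-L. Chan, and K. Pruhs, Speed scaling with an arbitrary power function. *ACM Transactions on Algorithms*, Vol. 9, No. 2, 2013.

[15] Chen, Q., S. Im, and A. Petety, Online scheduling via gradient descent for weighted flow time minimization. arXiv:2409.03020, 2024.

[16] Crandall, M. G. and A. Majda, Monotone difference approximations for scalar conservation laws. *Mathematics of Computation*, Vol. 34, 1980, pp. 1–21.

[17] Karlin, A. R., M. S. Manasse, L. A. McGeoch, and S. Owicki, Competitive randomized algorithms for nonuniform problems. *Algorithmica*, Vol. 11, 1994, pp. 542–571.

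[18] Jahanjou, H., R. Rajaraman, and D. Stalfa, Scheduling flows on a switch to optimize response times. arXiv:2005.09724, 2020.
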